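# A Characterization of Bounded Hereditary Gap for Group Steiner Tree Formulations

Claude

*Autonomous unpublished manuscript*

The group Steiner tree problem asks for a cheapest tree that meets each of several groups of nodes in an undirected graph with nonnegative edge costs. We determine when its multicut and bidirected cut relaxations stay within a constant factor of the optimum, for all costs and all ways of discarding or shrinking groups. Call a graph with groups $(a,b)$-sparse if, in every star minor with $p$ leaves, at most $bp$ groups meet more than $a$ leaves. Let $\sigma$ be the least $a$ for which this holds with $b=1$. We prove that the worst gap lies between $\Omega(\log\sigma)$ and $O(\sigma)$, and that both bounds can be attained. Consequently, the gap is bounded on a minor-closed class of graphs with groups exactly when it is bounded on the set cover instances in that class. We also give a deterministic polynomial-time $O(a+\log^2 b)$-approximation for $(a,b)$-sparse instances.

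**Keywords:** Group Steiner tree, Formulation, Integrality gap, Approximation algorithm.

## 1. Introduction

An instance of the group Steiner tree problem (GSTP) consists of a connected undirected graph $G=(V,E)$, costs $c:E\to \mathrm R_+$, and nonempty groups $V_k\subseteq V$ for $k\in K=\{1,\dots,m\}$. The task is to find a cheapest tree that meets every group. We call the graph together with its groups, but without costs, a *network*.

Garg *et al.* (2000) gave the first polylogarithmic approximation for the GSTP. Hajiaghayi and Yun (2026) recently obtained the ratio $O(\log |V|\log m)$, and Belgi and Nutov (2026) obtained $O(\log^2m)$. The standard linear programming (LP) relaxation has gap $\Omega(\log^2 m)$ even on trees (Halperin *et al.*, 2007). Better results are known in special cases. Groups of at most $N$ nodes allow the ratio $O(N)$ (Slavík, 1997). For planar graphs whose groups lie on distinct faces, Demaine *et al.* (2014) gave a nearly logarithmic ratio and Bateni *et al.* (2016) gave an approximation scheme.

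Myung (2011) compared seven formulations of the GSTP. He proved that five have the same LP value and that the other two can be weaker. This ranks the formulations, but does not tell us on which networks their bounds are close to the optimum.

We answer that question for the *hereditary gap* of a network, the worst gap obtainable by choosing costs and by discarding or shrinking groups. One cause of a large gap is evident: the network may contain a star minor on whose leaves the groups form a bad set cover instance. We prove that, as far as boundedness is concerned, there is no other cause (Theorem 2 and Corollary 5). No assumption is made on the graph, or on the number or sizes of the groups. The result covers six of the seven formulations, and it is false for the seventh.

The same method, with a subroutine of Belgi and Nutov, gives an $O(a+\log^2b)$-approximation on $(a,b)$-sparse networks (Theorem 6). The ratios $O(N)$ and $O(\log^2m)$ are its two extreme cases. It also gives the ratio $O(\log^2(g+2))$ when the graph with one dummy node per group has Euler genus $g$.

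Sparse incidence structures have been used before to round set cover relaxations (Chan *et al.*, 2012). The difficulty here is that the sets are not given. We must extract them from a fractional solution, at all distance scales at once, and join them by a trunk that avoids them all. Our constants are large and we have not tried to reduce them.

## 2. Notation

For $S\subseteq V$, $\delta(S)$ and $E(S)$ are the sets of edges with exactly one end and with both ends in $S$. For a partition of $V$, $\delta(S_1,\dots,S_p)$ is the set of edges between different parts. We write $x(M)=\sum_{i\in M}x_i$. The shortest path distance is $d$, and $B(u,s)=\{v: d(u,v)\le s\}$. The integer optimum is $\mathrm{opt}$, and $v(\cdot)$ is the value of an LP relaxation. Groups may overlap unless stated otherwise. All implied constants are absolute.

A *star* in $G$ is a family of disjoint nonempty node sets $S_0,S_1,\dots,S_p$, each inducing a connected subgraph, with an edge between $S_0$ and each $S_j$, $j\ge1$. We call $S_0$ the *trunk* and the other sets the *leaves*.

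For positive integers $a$ and $b$, a network is **$(a,b)$-sparse** if, for every star with $p$ leaves, at most $bp$ groups meet more than $a$ leaves. The **star width** $\sigma$ is the least $a$ for which the network is $(a,1)$-sparse.

A *subinstance* is obtained by keeping some of the groups, replacing each by a nonempty subset, and choosing nonnegative costs. These operations preserve sparsity. The **hereditary gap** of a formulation on a network is the least $\gamma\ge1$ such that $\mathrm{opt}\le\gamma\, v(\cdot)$ for all subinstances.

## 3. Existing Formulations

### 3.1 Multicut Based Formulation

A *group-partition* is a partition of $V$ in which each part is disjoint from some group. The relaxation of Ferreira and de Oliveira Filho (2006) is

$$\text{(mcut)}\qquad \min\{cx:\ x\ge0,\ \ x(\delta(S_1,\dots,S_p))\ge1\ \text{ for all group-partitions}\}.$$

### 3.2 Directed and Node Variable Based Formulations

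Replace each edge by two opposite arcs, and add a dummy node $0$ with an arc to each node of $V_1$. Let $\delta^-(S)$ be the set of arcs entering $S$. The cut relaxation of Myung (2011) is

$$\begin{aligned}\text{(cut)}\qquad \min\ &\sum_{e=\{i,j\}\in E}c_e(w_{ij}+w_{ji})\\ s.t.\ &\sum_{j\in V_1}w_{0j}=1,\qquad w\ge0,\\ &w(\delta^-(S))\ge1\quad\text{for all }S\subseteq V\text{ containing a group}.\end{aligned}$$

For disjoint groups, Myung's Theorem 1 shows that his formulations (sub2), (sub3), (dcs) and (flow) all have LP value $v(\text{cut})$. Our bounds for (cut) therefore apply to them as well.

The remaining relaxation, (sub1), admits every convex combination of trees that gives each group total node weight at least one. Take the path $1,2,3,4$ with edge costs $0,1,0$ and groups $\{1,2\}$ and $\{3,4\}$. Averaging the two outer edges gives $v(\text{sub1})=0$, whereas $\mathrm{opt}=1$. We do not consider (sub1) further.

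## 4. A Relaxation with a Fractional Root

It is convenient to work with a relaxation in which the root is a probability vector $\rho$ on $V$.

$$\begin{aligned}\text{(root)}\qquad\min\ &cx\\ s.t.\ &\rho(V)=1,\qquad \rho\ge0,\qquad x\ge0,\\ &x(\delta(S))\ge\rho(S)\quad\text{for all }S\text{ disjoint from some group}.\end{aligned}\tag{1}$$

By the max-flow min-cut theorem, (1) says that for each $k$ there is a random path that starts at a node with law $\rho$, ends in $V_k$, and uses each edge $e$ with probability at most $x_e$.

**Lemma 1 :** Both $v(\text{mcut})$ and $v(\text{cut})$ lie between $v(\text{root})$ and $2v(\text{root})$.

**Proof :** Let $(x,\rho)$ satisfy (1). Summing its cut constraints over the parts of a group-partition shows that $2x$ is feasible for (mcut).

Next, let $g^k$ be an antisymmetric flow that carries $\rho$ to a probability vector $y^k$ on $V_k$, with $|g^k_{ij}|\le x_{\{i,j\}}$. Set $w_{0j}=y^1_j$ and $w_{ij}=\max_k(g^k_{ij}-g^1_{ij})\ge 0$. Since $g^k-g^1$ carries $y^1$ to $y^k$, $w$ is feasible for (cut). Also $w_{ij}+w_{ji}=\max_kg^k_{ij}-\min_kg^k_{ij}\le2x_{\{i,j\}}$. This proves the upper bounds.

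If $w$ is feasible for (cut), then $x_{\{i,j\}}=w_{ij}+w_{ji}$ and $\rho_j=w_{0j}$ satisfy (1).

Finally, let $x$ be feasible for (mcut), and suppose that no $\rho$ satisfies (1) with it. By the minimax theorem there is a random set $S$, always disjoint from some group, such that
$$\min_{i\in V}\Pr[i\in S]>\mathrm E\,x(\delta(S)).$$
Following Kleinberg and Tardos (2002), draw independent copies of $S$ and assign each node to the first copy containing it. This gives a group-partition. It separates the ends of $e$ with probability $\Pr[e\in\delta(S)]/\Pr[e\cap S\ne\emptyset]$. Its expected $x$-value is thus less than one, a contradiction. □

In particular, $v(\text{cut})\le2v(\text{mcut})$. The factor 2 is best possible: a unit-cost cycle on $n$ singleton groups has $v(\text{mcut})\le n/2$ and $v(\text{cut})=n-1$.

## 5. A Comparison of the LP Relaxations with the Optimum

**Theorem 2 :** The following hold for both (mcut) and (cut).

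(i) On an $(a,b)$-sparse network, $\mathrm{opt}\le O(ab)\,v(\cdot)$ for all nonnegative costs. Hence every network has $\gamma=O(\sigma)$.

(ii) Every network has $\gamma=\Omega(\log\sigma)$.

(iii) Each of these two bounds on $\gamma$ is attained, up to a constant factor, by networks with overlapping groups and arbitrarily large $\sigma$.

The proof of (i) needs two lemmas. For both, the network is $(a,b)$-sparse and
$$t=16a,\qquad\theta=\frac1{16t},\qquad\varepsilon=\frac1{64t},\qquad\eta=\frac1{260}.$$

### 5.1 Sampling a Star

For a vector $z\ge0$ on $V$, a *$z$-sample* places an independent Poisson number of points, with mean $tz_i$, at each node $i$. Suppose that $z'\le z$ is a probability vector. Keeping each point at $i$ independently with probability $z'_i/z_i$ gives a $z'$-sample, whose size is Poisson with mean $t$. We use the following fact twice.

(P) If some of the kept points are declared spoiled, and their expected number is at most $t/16$, then with probability at least $1/2$ more than $a$ kept points are unspoiled.

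Indeed, by Chebyshev's inequality, fewer than $t/2$ points are kept with probability at most $4/t\le1/4$. By Markov's inequality, at least $t/4$ are spoiled with probability at most $1/4$.

Given a tree $T$, the *height* of a node $u$ is $h(u)=d(u,T)$. Its *stem* is a fixed shortest path from $u$ to $T$, stopped at its first node in $T$. The distance between two nodes of a stem equals the difference of their heights.

Given also a vector $z\ge 0$ and radii $R(u)\ge0$, call $u$ *crowded* if the nodes whose stems meet $B(u,2R(u))$ have total $z$-weight greater than $\theta$. Call $u$ *free* if it is not crowded and $R(u)<h(u)$.

**Lemma 3 :** Suppose that each $k\in K'\subseteq K$ has a probability vector $z^k\le z$ supported on free nodes $u$ with $d(u,V_k)\le R(u)$. Then $|K'|\le2bt\,z(V)$.

**Proof :** Take a $z$-sample. Call a point $u$ *isolated* if it is free and the stem of no other point meets $B(u,2R(u))$.

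The balls $B(u,R(u))$ of the isolated points are connected and avoid $T$. They are also pairwise disjoint: if two of them met and $R(u')\le R(u)$, then $u'$ would lie in $B(u,2R(u))$. For each isolated point, the part of its stem outside its own ball is a final segment that avoids all these balls. These segments, together with $T$, form the trunk of a star whose leaves are the balls.

For $k\in K'$, thin the sample to a $z^k$-sample, and declare a kept point spoiled if it is not isolated. The number of spoiled points is at most the number of pairs consisting of a kept point $u$ and another sample point whose stem meets $B(u,2R(u))$. The expected number of such pairs is at most $\sum_u tz^k_u\cdot t\theta=t/16$.

By (P), $V_k$ meets more than $a$ leaves with probability at least $1/2$. The expected number of leaves is at most $tz(V)$, so sparsity gives $|K'|/2\le bt\,z(V)$. □

### 5.2 Rounding with a Fixed Root

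For $r\in V$, an *$r$-solution* consists of $x\ge0$ and a probability vector $y^k$ on each $V_k$ such that
$$x(\delta(S))\ge y^k(S),\qquad k\in K,\quad S\subseteq V\setminus\{r\}.\tag{2}$$
Equivalently, for each $k$ there is a random path to $r$ whose first node has law $y^k$ and which uses each edge $e$ with probability at most $x_e$. Given a tree $T$, the *median height* $m_k$ is the least number with $y^k(\{v:d(v,T)\le m_k\})\ge1/2$.

**Lemma 4 :** From $a$ and an $r$-solution with $cx\le L$, one can compute in deterministic polynomial time a tree $T$ containing $r$ such that
$$c(T)=O(a)L\qquad\text{and}\qquad\sum_{k\in K}m_k=O(ab)L.$$
In particular, $\mathrm{opt}=O(ab)L$.

**Proof :** The last assertion follows by joining each group to $T$ along a shortest path. We prove the rest in four steps.

*(i) There is a tree $T_0\ni r$ with $c(T_0)\le4L/\varepsilon$ whose height function $h_0$ satisfies*
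$$y^k(B(v,s))\le\varepsilon\qquad\text{for all }k,\text{ whenever }4s<h_0(v).\tag{3}$$

We combine a selection of balls in the manner of Mettu and Plaxton (2003) with the moat argument of Agrawal *et al.* (1995). Let $s(v)$ be the least $s$ such that $y^k(B(v,s))>\varepsilon$ for some $k$. Start with $Q=\{r\}$, scan the nodes in nondecreasing order of $s(v)$, and add $v$ to $Q$ if $d(v,Q)>4s(v)$. At the end $d(v,Q)\le4s(v)$ for all $v$, so every tree containing $Q$ satisfies (3). Moreover, each $i\in Q\setminus\{r\}$ is at distance more than $4s(i)$ from the rest of $Q$.

For $\lambda\ge0$, join two nodes of $Q$ when their distance is at most $2\lambda$, and call the components *clusters*. Let $\nu(\lambda)$ count the clusters not containing $r$. By Kruskal's algorithm, a minimum spanning tree of $Q$ under $d$ has cost $2\int_0^\infty\nu(\lambda)\,d\lambda$.

Call a cluster *heavy* if it avoids $r$ and contains a node $i$ with $s(i)\le\lambda$. Let $\nu'(\lambda)$ count the heavy clusters. A cluster that avoids $r$ and is not heavy must be a singleton $\{i\}$ with $\lambda<s(i)$. The same singleton is a heavy cluster for $s(i)\le\lambda\le2s(i)$. Hence $\int\nu\le2\int\nu'$.

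For fixed $\lambda$, the sets $M=\{v:d(v,C)\le\lambda\}$ of the different clusters $C$ are disjoint. By (2), $x(\delta(M))>\varepsilon$ when $C$ is heavy. Consider an edge $e$ whose ends are at distances $g\le g'$ from $Q$. It lies in none of the cuts $\delta(M)$ for $\lambda<g$, and in one for $g\le\lambda<g'$. It lies in at most two for $g'\le\lambda<(g+g'+c_e)/2$, and in none afterwards. The integral of this count is at most $c_e$.

Therefore $\varepsilon\int\nu'\le L$, and the spanning tree costs at most $4L/\varepsilon$. Replacing its edges by shortest paths and removing cycles gives $T_0$.

*(ii) The cost of $x$ supplies sample points near the groups.*

For any tree containing $r$, with height function $h$, define
$$z_u=\frac{16}{\eta h(u)}\sum_{e\in\delta(u)}c_ex_e\quad\text{if }h(u)>0,\qquad z_u=0\quad\text{otherwise}.\tag{4}$$
Then
$$\sum_uz_uh(u)\le32L/\eta.\tag{5}$$
Let $W\subseteq V_k$ satisfy $y^k(W)\ge1/4$ and $h>0$ on $W$. We claim that there is a random pair $(v,u)$ with $v\in W$ such that the law of $v$ is at most $4y^k$, the law of $u$ is at most $z$, and
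$$d(u,v)\le\eta\min\{h(u),h(v)\},\qquad h(v)/2\le h(u)\le2h(v).\tag{6}$$

Take the random path of group $k$, conditioned on its first node $v$ lying in $W$. Its length is at least $h(v)$. Choose a uniform position in its initial portion of length $\eta h(v)/2$, and let $u$ be the first end of the edge at that position. Then $d(u,v)\le\eta h(v)/2$, which implies (6).

Given the path, its edge $e$ leaving $u$ is chosen with probability at most $4c_e/(\eta h(u))$, since $h(u)\le 2h(v)$ whenever $e$ can be chosen. The conditioned path uses $e$ with probability at most $4x_e$. This proves the claim.

*(iii) At cost $O(a)L$, the tree can be extended to pass near every crowded node.*

Let $z^0$ be the vector (4) for $T_0$. Define crowded nodes using $T_0$, $z^0$ and $R(u)=\eta h_0(u)$. Start with $Y=\emptyset$, scan the crowded nodes of positive height in nondecreasing order of height, and add $u$ to $Y$ if $d(u,Y)>6R(u)$.

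Fix the stem of a node $u$. For each $i\in Y$ such that this stem meets $B(i,2R(i))$, choose a node $i'$ in the intersection. For two such nodes $i$ and $j$,
$$|h_0(i')-h_0(j')|=d(i',j')>2\max\{R(i),R(j)\}.$$
Also $h_0(i')\ge h_0(i)-2R(i)\ge R(i)$. So the intervals $(h_0(i')-R(i),\,h_0(i')]$ are disjoint subsets of $(0,h_0(u)]$, and their lengths sum to at most $h_0(u)$.

Multiply this bound by $z^0_u$ and sum over $u$. As every node of $Y$ is crowded, (5) gives
$$\theta\sum_{i\in Y}\eta h_0(i)\le32L/\eta.$$
Let $T$ be a spanning tree of the union of $T_0$ and the stems of the nodes of $Y$. Then $c(T)=O(a)L$, and the construction takes polynomial time. Let $h_1\le h_0$ be the height function of $T$, and let $z^1$ be its vector (4). Every crowded node $u$ satisfies
$$h_1(u)\le6\eta h_0(u).\tag{7}$$

*(iv) The median heights with respect to $T$ sum to $O(ab)L$.*

Call a node $v$ *lowered* if $h_1(v)\le h_0(v)/20$. Fix $\tau>0$. For $j=0,1$, let $z^{j,\tau}$ be the restriction of $z^j$ to the nodes with $h_j\ge\tau/2$.

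If $m_k\ge\tau$, the nodes of $V_k$ with $h_1\ge\tau$ have $y^k$-weight at least $1/2$. Put $k$ in $K_0$ if those that are not lowered have weight at least $1/4$, and let $W_k$ be the set of them. Otherwise put $k$ in $K_1$, and let $W_k$ be the set of the lowered ones. In both cases $y^k(W_k)\ge1/4$.

For $k\in K_0$, apply step (ii) to $T_0$ and $W_k$. The node $u$ is never crowded, since otherwise (6) and (7) would give $h_1(v)\le13\eta h_0(v)=h_0(v)/20$. Thus $u$ is free, and it remains free when $z^0$ is replaced by $z^{0,\tau}$. Moreover $d(u,V_k)\le R(u)$, and the law of $u$ is at most $z^{0,\tau}$. Lemma 3 gives
$$|K_0|\le2bt\,z^{0,\tau}(V).\tag{8}$$

For $K_1$ we use a different star. Take a $z^{1,\tau}$-sample. For each sample point $u$, let $\ell(u)$ be the last node outside $T$ on its stem to $T$. In $G-V(T)$, grow a shortest path forest from the set of all nodes $\ell(u)$. The trees of this forest are the leaves of a star with trunk $V(T)$. There are no more leaves than sample points.

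For $k\in K_1$, apply step (ii) to $T$ and $W_k$. Thin the sample to the law of $u$, and independently give each kept point a mark $v$ drawn from the conditional law of $v$ given $u$. By (6), a shortest path from $v$ to $u$ avoids $T$. So the distance from $v$ to $\ell(u)$ in $G-V(T)$ is at most
$$d(v,u)+h_1(u)\le(1+2\eta)h_1(v)\le h_0(v)/10.$$
Hence $v$ lies in a leaf and is within $h_0(v)/10$ of the root of that leaf. Two marks $v,v'$ in the same leaf therefore satisfy
$$d(v,v')\le\max\{h_0(v),h_0(v')\}/5.$$

Declare a kept point with mark $v$ spoiled if another kept point has its mark in $B(v,h_0(v)/5)$. The marks of unspoiled points lie in distinct leaves. By (3), the expected number of spoiled points is at most $t^2\cdot4\varepsilon=t/16$. By (P), $V_k$ meets more than $a$ leaves with probability at least $1/2$. Sparsity now gives
$$|K_1|\le2bt\,z^{1,\tau}(V).\tag{9}$$

Finally, integrate (8) and (9) over $\tau$ and use (5):
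$$\sum_km_k=\int_0^\infty|\{k:m_k\ge\tau\}|\,d\tau\le4bt\sum_{j=0}^1\sum_uz^j_uh_j(u)=O(ab)L.\qquad\square$$

### 5.3 Proof of Theorem 2

By Lemma 1, it suffices to consider (root).

*(i) The upper bound.* Let $(x,\rho)$ satisfy (1), and let $L>0$ be any number with $cx\le L$. We show that $\mathrm{opt}=O(ab)L$. Choose any node $o$. Define heights, stems, crowded nodes and free nodes using the one-node tree $\{o\}$, the vector $z=4\rho$ and the constant radius $R=4L$.

Suppose first that the free nodes have $\rho$-weight at least $1/2$. The random paths of (1) give $\sum_u\rho_ud(u,V_k)\le L$ for every $k$. So the free nodes within distance $R$ of $V_k$ have $\rho$-weight at least $1/4$. Conditioning $\rho$ on these nodes gives a vector $z^k$ as in Lemma 3, and hence $m\le8bt$. Then
$$\mathrm{opt}\le\sum_u\rho_u\sum_kd(u,V_k)\le mL=O(ab)L.$$

Suppose now that the free nodes have weight less than $1/2$. We will construct an $r$-solution. Let $Y$ be a maximal set of crowded nodes with pairwise distances greater than $6R$. Every node that is not free lies within $6R$ of $Y\cup\{o\}$.

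At most $84/\theta$ nodes of $Y$ have their heights in any one interval of length $36R$. Indeed, a stem meets the balls $B(i,2R)$ of at most 21 such nodes $i$, because the meeting points have heights that are more than $2R$ apart and lie in an interval of length $40R$. Each ball is met by stems of total weight more than $\theta$, and $z(V)=4$.

Choose $\xi\in[0,8R]$ and $\zeta\in[6R,14R]$ uniformly at random, and let $Z=\{u:d(u,Y\cup\{o\})\le\zeta\}$. Then $\rho(Z)>1/2$. Mark an edge in any of the following cases:

- its cost exceeds $8R$;
- exactly one of its ends is in $Z$;
- its ends have different values of $\lfloor(h+\xi)/(8R)\rfloor$.

An edge $e$ is marked with probability at most $c_e/(4R)$. Fix an outcome in which the marked edges have total $x$-value at most $1/16$.

Consider the components $S$ of the graph formed by $Z$ and the unmarked edges. Every edge of $\delta(S)$ is marked, so $\sum_Sx(\delta(S))\le1/8$. Since $\sum_S\rho(S)>1/2$, some component satisfies
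$$2x(\delta(S))+\frac1{4L}\sum_{e\in E(S)}c_ex_e<\rho(S).\tag{10}$$

For each $u\in S$, fix a path $P_u$ of length at most $14R$ to a node of $Y\cup\{o\}$. The end nodes of these paths have heights in an interval of length $36R$, so there are $O(a)$ of them. As $S$ is connected by edges of cost at most $8R$, these end nodes can be linked by paths of length at most $36R$. Thus a tree $F$ of cost $O(a)L$ contains them all. Choose $r\in F$, and set the costs of the edges of $F$ to zero.

For each $k$, the random path of (1) lies entirely in $S$ with probability at least $\rho(S)-x(\delta(S))>\rho(S)/2$. Condition on this event and traverse the path backwards to its first node $u$. Then follow $P_u$, and go to $r$ within $F$. This walk uses an edge $e\notin F$ with probability at most
$$x'_e=\frac2{\rho(S)}\Big(x_e\mathbf 1_{e\in E(S)}+\sum_{u\in S:\,e\in P_u}\rho_u\Big).$$
Putting $x'_e=1$ on $F$ gives an $r$-solution. By (10), its new cost is at most $8L+28R=120L$. Sparsity does not depend on costs, so Lemma 4 gives a group Steiner tree of new cost $O(ab)L$. Restoring the costs on $F$ adds $O(a)L$.

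*(ii) The lower bound.* Since $\gamma\ge1$, we may assume that $\sigma$ is large. There is a star with $p$ leaves and $q>p$ groups that each meet at least $\sigma$ leaves. Keep only these groups, and for each fix a set $A_k$ of exactly $\sigma$ leaves that it meets. Give leaf $j$ the weight
$$\omega_j=\frac{|\{k:j\in A_k\}|}{\sigma q}+\frac1p.$$
The weights sum to 2, and each is at most $2/\sigma$. Put $N=\lfloor\sigma/2\rfloor$ and $\beta=(\ln N)/(16N)$. Independently for each $k$, choose a uniformly random $N$-subset of $A_k$, and shrink $V_k$ to one node in each chosen leaf.

Let $J$ be a set of leaves with $\omega(J)\le\beta$. Then $|J|\le\beta p$, and at least $q/2$ groups have $|A_k\cap J|\le2\beta\sigma$. Drawing the $N$ leaves one at a time, we see that such a group avoids $J$ with probability at least
$$(1-4\beta)^N\ge e^{-8\beta N}=N^{-1/2}.$$
So $J$ meets all the groups with probability at most $\exp(-p/(2\sqrt N))$.

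There are at most $\exp(p\beta\ln(e/\beta))$ such sets $J$, and $\beta\ln(e/\beta)<1/(2\sqrt N)$ for large $N$. Hence there is an outcome in which no set of leaves of weight at most $\beta$ meets all the groups. In particular no single leaf does, since $2/\sigma\le\beta$.

Give cost 0 to the edges inside the trunk and inside each leaf. Give cost $\omega_j$ to one edge from the trunk to leaf $j$, and cost 2 to all other edges. A group Steiner tree of cost less than 2 visits at least two leaves and pays $\omega_j$ for each leaf $j$ it visits. Thus $\mathrm{opt}>\beta$.

On the other hand, concentrate $\rho$ on a node of the trunk, and put $x=1$ on the edges of cost 0 and $x=1/N$ on the $p$ connecting edges. This satisfies (1) at cost $2/N$. By Lemma 1, $\gamma\ge(\ln N)/64$.

*(iii) Sharpness.* Take $K_{1,2a}$ with unit costs, and let every set of $a$ leaves be a group. Then $\sigma\le a$, $\mathrm{opt}=a+1$ and $v(\text{root})\le2$. So $\gamma\ge a/4\ge\sigma/4$, and $\sigma$ is unbounded by (i).

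Next take $K_{1,n}$ with $n+1$ groups, each consisting of all the leaves. Then $\sigma=n$. In a subinstance with $\mathrm{opt}>0$, each leaf $j$ is missed by some group, so (1) gives $x(\delta(j))\ge\rho_j$. Therefore
$$x(\delta(V_k))\ge\max\{\rho(V_k),\,1-\rho(V_k)\}\ge1/2.$$
Thus $2x$ is a fractional set cover, and $\gamma=O(\log n)$ by Chvátal (1979). □

Call a class of networks *minor-closed* if it is closed under contracting edges, deleting edges or nodes, and discarding or shrinking groups, whenever the result is a network. A contracted node belongs to every group that contained one of its ends.

**Corollary 5 :** For a minor-closed class of networks, and for either (mcut) or (cut), the following are equivalent.

(a) The integrality gap is bounded over all members and all costs.

(b) The gap is bounded over the set cover instances in the class, that is, the members whose graph is some $K_{1,p}$ and whose groups consist of leaves.

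(c) The star width is bounded.

**Proof :** Theorem 2(i) shows that (c) implies (a), and (a) clearly implies (b). In the proof of Theorem 2(ii), we may contract the trunk and each leaf and delete the rest of the graph. So (b) implies (c). □

## 6. An Approximation Algorithm

We use Theorem 1(i) of Belgi and Nutov (2026). Its input is an undirected graph with nonnegative costs, a root $r$, a budget $D>0$, an integer $s\ge1$, and a value oracle for a monotone submodular function $f$ on node sets with $f(\emptyset)=0$. In deterministic polynomial time it returns a tree $A\ni r$ of cost $O(D\log 2s)$. This tree satisfies $f(V(A))\ge f(Y)/2$ for every set $Y$ of at most $s$ nodes that lie on a tree through $r$ of cost at most $D$.

**Theorem 6 :** There is a deterministic polynomial-time algorithm for the GSTP with rational costs whose approximation ratio on every $(a,b)$-sparse network is $O(a+\log^2b)$. It need not be given $a$ or $b$.

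**Proof :** We can test directly whether $\mathrm{opt}=0$. Otherwise we try polynomially many guesses and keep the cheapest tree found. So we may assume that we know $a\le|V|$, $b\le m$, a node $r$ of an optimal tree, and a number $L\in[\mathrm{opt},2\,\mathrm{opt}]$. Put $s=ab$.

Let $P$ be the polytope of $r$-solutions with $x\le1$ and $cx\le L$. It can be separated by minimum cut computations. An optimal tree $F^*\ni r$, with a chosen node $v_k$ in each group, gives a point of $P$. We use the round-or-cut method of Carr *et al.* (2000). Given $(x,y)\in P$, we either find a good tree or find an inequality that separates $(x,y)$ from the point of $F^*$.

Compute $T$ and the medians $m_k$ by Lemma 4, and put $V'_k=\{v\in V_k:d(v,T)\le m_k\}$. Let $c'$ be the cost function obtained by setting the costs on $T$ to zero. We now serve the sets $V'_k$ greedily and assign prices $\pi_k$.

The sets at $c'$-distance zero from $r$ are served at price zero. While unserved sets remain, run the Belgi–Nutov algorithm with costs $c'$, with $f$ counting the unserved sets met. Do so for budgets doubling from the least positive edge cost until they exceed the total cost. Buy the returned tree of least cost per newly served set, and let this ratio be the price of each of those sets.

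Suppose that a tree $F\ni r$ meets $j$ unserved sets, where $1\le j\le s$. Then the current price is $O(\log2s)\,c'(F)/j$. Summing in the order of service, as in Chvátal (1979), gives a known integer $\kappa=O(\log^22s)$ such that
$$\sum_{k\in J}\pi_k\le\kappa\,c'(F)\tag{11}$$
whenever $|J|\le s$ and the tree $F\ni r$ meets $V'_k$ for all $k\in J$.

We claim that the point of $F^*$ satisfies the following inequality in the variables $y$:
$$\sum_k\pi_k\,y^k(V'_k)\le\kappa\Big(2L+\frac1s\sum_km_k\Big).\tag{12}$$
We use the tour partitioning of Haimovich and Rinnooy Kan (1985). Walk around $F^*$ from $r$, traversing each edge twice. List the indices $k$ with $v_k\in V'_k$ in the order in which the nodes $v_k$ are first reached. Cut the list into blocks of $s$ indices, with possibly one smaller block at the end.

Each block occupies its own stretch of the walk. Extend the stretch of the last block along the walk to $r$. Join every other stretch to $T$ from the node $v_k$ of its block with the least $m_k$. This costs at most $1/s$ times the sum of $m_k$ over the block. With the free edges of $T$, we obtain one tree through $r$ per block, of total $c'$-cost at most $2L+\sum_km_k/s$. Applying (11) to each block proves the claim.

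If the given point violates (12), we return this inequality. If it satisfies (12), then $y^k(V'_k)\ge1/2$ and $\sum_km_k=O(s)L$ give $\sum_k\pi_k=O(\kappa)L$. The purchased trees have total $c'$-cost $\sum_k\pi_k$. Together with $T$ they contain a group Steiner tree of cost
$$O(a+\log^2(2ab))\,L=O(a+\log^2b)\,\mathrm{opt}.$$

Each $m_k$ is a distance, and each $\pi_k$ is a sum of edge costs divided by an integer at most $m$. So the encoding length of (12) is polynomial in the input, whatever point is queried. In polynomial time, the ellipsoid method (Grötschel *et al.*, 1988) either reaches a point at which we find a tree, or proves that the returned inequalities have no common solution. The latter is impossible, because the point of $F^*$ satisfies them all. □

The two terms are essentially necessary. Groups of size at most $a$ give an $(a,1)$-sparse network. This includes vertex cover in $a$-uniform hypergraphs, which for fixed $a\ge3$ is NP-hard to approximate within any constant below $a-1$ (Dinur *et al.*, 2005). Also, every network is $(1,m)$-sparse. So the exponent of $\log b$ cannot be lowered unless NP has quasipolynomial-time Las Vegas algorithms (Halperin and Krauthgamer, 2003).

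We close with some sparse networks. Let $\widetilde G$ be the augmented graph of the degree constrained formulation in Myung (2011), which has one dummy node per group, adjacent to the nodes of that group.

**Corollary 7 :** In each of the following cases, the gaps of (mcut) and (cut) are bounded in terms of the stated parameters alone, and the stated ratio is achieved in polynomial time.

(a) If $\widetilde G$ has Euler genus at most $g$, the ratio is $O(\log^2(g+2))$.

(b) Suppose that $G$ is plane, each group is assigned at most $f$ faces whose boundaries cover it, and each face is assigned to at most $\Delta$ groups. Then the ratio is $O(f+\log^2\Delta)$.

(c) If $\widetilde G$ excludes a fixed minor, or $G$ excludes a fixed $K_{1,\ell}$ as a minor, the ratio is constant.

**Proof :** Suppose that $q\ge1$ groups each meet more than $a$ of the $p$ leaves of a star. Contracting the leaves gives a simple bipartite minor of $\widetilde G$ with $p+q$ nodes and at least $(a+1)q$ edges.

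In case (a), take $a=2$. Euler's formula gives $3q\le2(p+q)+2g$, so the network is $(2,2+2g)$-sparse.

In case (b), the same count with a dummy node in every face shows that at most $2p$ faces meet three or more leaves. A group that meets more than $2f$ leaves is assigned such a face. So the network is $(2f,2\Delta)$-sparse.

In case (c), if $\widetilde G$ excludes a fixed minor, the bipartite minor has at most $D(p+q)$ edges for a constant integer $D$ (Mader, 1967). So the network is $(2D,1)$-sparse. If $G$ has no $K_{1,\ell}$ minor, the network is $(\ell,1)$-sparse for any groups.

Theorems 2 and 6 now apply. □
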